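\documentclass[letterpaper,12pt]{amsart}
\usepackage{amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemB}{Lemma}
\renewcommand{\thelemB}{B.\arabic{lemB}}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\pmax}{\pi_{\max}}
\newcommand{\bt}{\mathbf t}

\title[Efficiency of $k$-mer methods]{Near-Optimal $k$-mer Distances and a Sharp Efficiency Threshold for Indel-Free Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Allman, Rhodes, and Sullivant showed that the expected distance between the $k$-mer count vectors of two sequences determines their evolutionary distance. We determine how accurately that distance can be estimated from the counts, for sequences of length $n$ evolving without indels under a known time-reversible rate matrix with positive rates. When every $k$-mer has expected count at least $(\ln n)^6$, the Fisher information has order $k^2(\tr M^2)^k$, up to a factor $\ln\ln n$, where $M$ is the transition matrix. An explicit weighted $k$-mer distance attains the corresponding rate. On any fixed tree, the efficiency of $k$-mer counts for the edge lengths, relative to the true alignment, passes from $0$ to $1$ at $k\sim\ln n/H(\pi)$, where $H(\pi)$ is the entropy of the base distribution. For the Jukes-Cantor model the information jumps from a power of $n$ with exponent less than one to order $n$, within $O(\ln\ln n)$ values of $k$.
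\end{abstract}

\maketitle

\section{Introduction}

Many methods of sequence comparison begin by replacing each sequence with its vector of $k$-mer counts, which records how often each word of length $k$ occurs. These vectors can be compared without an alignment, and distances between them are used to build phylogenies and guide trees. The replacement discards the positions of the words, however, and with them some of the phylogenetic signal. One would like to know how much is lost, and how the loss depends on $k$.

\citet{ARS} placed $k$-mer distances on a model-based footing. Consider two sequences of length $n$ on $L$ letters, related without insertions or deletions (indels) by a Markov matrix $M$ at its stationary distribution $\pi$. Their main theorem states that the count vectors $X_1,X_2$ satisfy
\begin{equation}\label{eq:ARS}
\EE\Bigg[\sum_{W}\frac{(X_1^W-X_2^W)^2}{\pi^W}\Bigg]=2(n-k+1)\big(L^k-(\tr M)^k\big),
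\end{equation}
where $\pi^W$ is the probability of the word $W$. When $M=\exp(Qt)$ for a known time-reversible $Q$, this can be solved for the distance $t$, and the expectation can be estimated by averaging over blocks of the sequences. Equation \eqref{eq:ARS} says nothing about the error of the estimate, or about whether some other function of the counts would do better. The choice of $k$ was accordingly left to simulation.

We answer these questions asymptotically, in the same indel-free setting. We assume that $Q$ is known and time-reversible with positive off-diagonal entries, and that branch lengths lie in a fixed compact subinterval of $(0,\infty)$. Section \ref{sec:formulas} extends \eqref{eq:ARS} to a family of statistics that also give weight to inexact word matches, and finds their variances.

Our main result is in Section \ref{sec:short}. Provided $n\pi^W\ge(\ln n)^6$ for all $W$, the Fisher information $J_{n,k}(t)$ of the pair $(X_1,X_2)$ satisfies
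\[
c\,k^2(\tr M^2)^k\ \le\ J_{n,k}(t)\ \le\ C\,k^2(\tr M^2)^k\ln\ln n .
\]
Thus it is the trace of $M^2$, rather than of $M$, that governs accuracy. We give an explicit distance whose error has order $k^{-1}(\tr M^2)^{-k/2}$, and show that no function of the counts improves on this order by more than a factor $\sqrt{\ln\ln n}$.

Section \ref{sec:threshold} treats longer words and any fixed number of taxa. Let $H(\pi)$ be the entropy of $\pi$. If $k\le(1-\epsilon)\ln n/H(\pi)$, the counts retain a vanishing fraction of the information on edge lengths in the true alignment. If $k\ge(1+\epsilon)\ln n/H(\pi)$, they retain asymptotically all of it. Section \ref{sec:JC} combines these results for the Jukes-Cantor model, where the exponent of the optimal rate is discontinuous at $k=\log_4n$. The longer proofs are collected in three appendices.

\subsection*{Comparison to Prior Work on $k$-mer Statistics}

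Block methods were introduced by \citet{DR} and refined by \citet{GZ}. Both works allow indels, which we do not, and both use $1$-mer counts in blocks whose positions are known. \citet{DS} extended \eqref{eq:ARS} to the coalescent and proved identifiability results.

The closest negative result is that of \citet{FLR}. For the two-state symmetric model and fixed $k$, they showed that whole-sequence counts admit no consistent estimator of the tree, and they asked what happens when $k$ grows. Their proof uses a local central limit theorem in fixed dimension. Our upper bound is quantitative, and for uniform $\pi$ it allows the dimension $L^k$ to be as large as $n/(\ln n)^6$.

Particular estimators based on word matches have been analyzed by \citet{Morg}, \citet{Rohling}, \citet{Blanca}, and \citet{Hera}. We know of no earlier determination of the best accuracy attainable from $k$-mer counts. Recovering an entire random sequence from its $k$-mers requires $k$ to be about $2\ln n/H_2(\pi)$, where $H_2\le H$ is the R\'enyi entropy of order two \citep{Arratia,MBT}. Full efficiency therefore sets in at no more than half that word length.

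Several ingredients come from elsewhere. Inexact matches are used in string kernels \citep{Leslie}, and differencing consecutive word lengths to remove the effect of overlaps goes back to \citet{Good}. If the words did not overlap, ours would be a broken sample problem \citep{BH}. There the sum of the squared singular values, which corresponds to $(\tr M^2)^k$, governs the detection of dependence, and spectral statistics related to ours are used as tests \citep{JWX}. Our upper bound adapts the correlation-shifting argument of \citet{HLPS}, a comparison of noise with erasures in the spirit of \citet{Sam}, and the urn description of a Markov chain given its transition counts \citep{BEST,Zaman}.

\section{Weighted $k$-mer formulas}\label{sec:formulas}

In this section we generalize equation \eqref{eq:ARS} and introduce the statistics on which our distance is based. Proofs not given here are in Appendix A.

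Let $S_1,S_2$ be sequences of length $n$ on the alphabet $[L]=\{1,\dots,L\}$, $L\ge2$, and let $2\le k\le n$. For a word $W=w_1\dots w_k$, let $X_j^W$ be the number of occurrences of $W$ as a contiguous substring of $S_j$. Write $n_k=n-k+1$, and $\langle P,K\rangle=\sum_{a,b}P(a,b)K(a,b)$. The first result needs neither stationarity nor reversibility.

\begin{thm}\label{thm:formula}
Suppose the sites of $(S_1,S_2)$ are i.i.d.\ with joint distribution $P$ and marginals $\pi_1,\pi_2$. For $1\le l\le k$ let $K_l$ be an $L\times L$ matrix such that all entries of $\pi_1^{\mathrm T}K_l$ and of $K_l\pi_2$ equal the same number $c_l$. Then
\[
\sum_{W,U\in[L]^k}\Cov[X_1^W,X_2^U]\prod_{l=1}^kK_l(w_l,u_l)
=n_k\Bigg(\prod_{l=1}^k\langle P,K_l\rangle-\prod_{l=1}^kc_l\Bigg).
\]
\end{thm}

To recover \eqref{eq:ARS}, take $K_l=\diag(\pi)^{-1}$, so that $c_l=1$. Apply the theorem to $(S_1,S_2)$, where $\langle P,K_l\rangle=\tr M$, and to $(S_1,S_1)$ and $(S_2,S_2)$, where $\langle P,K_l\rangle=L$.

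For the rest of the paper, $Q$ is a known time-reversible rate matrix with positive off-diagonal entries and stationary distribution $\pi=(\pi^a)$. We write $\pmin,\pmax$ for the extreme entries of $\pi$, and $\pi^W=\prod_l\pi^{w_l}$. Two sequences at distance $t$ have i.i.d.\ sites with distribution $\diag(\pi)M_t$, where $M_t=\exp(Qt)$. Set
\[
\tau(t)=\tr M_t,\qquad \mu(t)=\tau(t)^k-\tau(t)^{k-1},\qquad \kappa_t(a,b)=\frac{M_t(a,b)}{\pi^b}.
\]
Note that $\tau(2t)=\tr M_t^2$, and $1<\tau(t)<L$ for $t>0$. For a trial distance $s\ge0$ define
\begin{equation}\label{eq:Ds}
\begin{split}
h_s(W,U)&=\big(\kappa_s(w_1,u_1)-1\big)\prod_{l=2}^k\kappa_s(w_l,u_l),\\
D_s&=\frac1{n_k}\sum_{W,U}h_s(W,U)\,X_1^WX_2^U .
\end{split}
\end{equation}
Since $\kappa_0=\diag(\pi)^{-1}$, the statistic $D_0$ is the cross term of \eqref{eq:ARS}, rescaled and with its first letter centered. For $s>0$, mismatched letters also receive weight. Because $h_s$ is a tensor product, $D_s$ can be evaluated from the counts in $O(kL^{k+1})$ operations.

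\begin{cor}\label{cor:mean}
For sequences at distance $t$, $\EE[D_s]=\mu(s+t)$.
\end{cor}

\begin{proof}
In Theorem \ref{thm:formula} take $K_1=\kappa_s-1$, with $c_1=0$, and $K_l=\kappa_s$, with $c_l=1$, for $l\ge2$. By reversibility $\langle P,\kappa_s\rangle=\sum_{a,b}M_t(a,b)M_s(b,a)=\tau(s+t)$. The products of the means contribute $n_k^2\prod_lc_l=0$.
\end{proof}

The purpose of centering the first letter is to make the variance tractable.

\begin{prop}\label{prop:var}
For sequences at distance $t$ and $k\le n/2$,
\[
\Var[D_s]=\mu(2s)+\mu(2s+2t)+O\bigg(\frac{k^3}{n\pmin^k}\,\mu(2s)\bigg),
\]
with an absolute implied constant.
\end{prop}

\section{A near-optimal distance from short words}\label{sec:short}

Fix $0<t_0<t_1$. The letters $c,C$ denote positive constants, which may change from line to line. They, and the meaning of ``$n$ large,'' depend only on $Q,t_0,t_1$, and in Section \ref{sec:threshold} also on the tree and $\epsilon$. In this section we assume
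\begin{equation}\label{eq:short}
n\pmin^k\ge(\ln n)^6 .
\end{equation}
In particular $k\le\log_2n$. Let $J_{n,k}(t)$ be the Fisher information about $t$ in the joint distribution of $(X_1,X_2)$. Both theorems of this section are proved in Appendix B.

\begin{thm}\label{thm:fisher}
If $n$ is large and \eqref{eq:short} holds, then for all $t\in[t_0,t_1]$,
\[
c\,k^2\,\tau(2t)^k\ \le\ J_{n,k}(t)\ \le\ C\,k^2\,\tau(2t)^k\,\ln\ln n .
\]
The upper bound remains true if the whole sequence $S_2$ is observed along with $X_1$.
\end{thm}

The lower bound comes from $D_s$ with $s=t$. Although $t$ is unknown, the weights can be chosen from the data at no cost in rate. Define the \emph{weighted $k$-mer distance} to be any maximizer
\begin{equation}\label{eq:that}
\hat t\in\operatorname*{arg\,max}_{s\in[t_0,t_1]}\Big(D_s-\tfrac12\mu(2s)\Big),
\end{equation}
and let $\sigma_k(t)=k^{-1}\tau(2t)^{-k/2}$.

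\begin{thm}\label{thm:est}
Suppose $n$ is large, \eqref{eq:short} holds, and $t\in[t_0,t_1]$.
\begin{enumerate}
\item[(a)] For sequences at distance $t$ and $0<x\le\tau(2t)^{k/2}$,
\[
\Prob\big(|\hat t-t|>x\,\sigma_k(t)\big)\le C/x^2 .
\]
\item[(b)] Let $t'\in[t_0,t_1]$ satisfy $|t'-t|\le c\,\sigma_k(t)/\sqrt{\ln\ln n}$. For every estimator based on $(X_1,X_2)$, there is one of the two distances $t,t'$ under which its error is at least $|t'-t|/2$ with probability at least $1/4$.
\end{enumerate}
\end{thm}

The weights matter. Measure the sensitivity of a statistic by the squared $t$-derivative of its mean, divided by its variance. Under \eqref{eq:short}, Corollary \ref{cor:mean} and Proposition \ref{prop:var} show that this ratio has order
\begin{equation}\label{eq:snr}
k^2\big(\tau(t)^2/L\big)^k\ \text{ for }D_0,\qquad\text{and}\qquad k^2\,\tau(2t)^k\ \text{ for }D_t .
\end{equation}
The Cauchy--Schwarz inequality, applied to the eigenvalues of $M_t$, gives $\tau(t)^2<L\,\tau(2t)$. Using only exact matches therefore loses a factor exponential in $k$.

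Theorem \ref{thm:fisher} also applies to the block scheme of \citet{ARS}. Without indels, $B$ disjoint blocks of length $n$ are independent, so their count vectors carry information $B\,J_{n,k}(t)$. As long as \eqref{eq:short} holds, lengthening the blocks with $k$ fixed gains at most a factor of order $\ln\ln n$, while the gain from lengthening the words is exponential.

\section{The threshold for full efficiency}\label{sec:threshold}

Now let $T$ be a fixed unrooted tree with $m\ge2$ leaves and no vertices of degree two. Sequences of length $n$ evolve on $T$ under $Q$, at stationarity and without indels. The unknown parameter is the vector $\bt$ of edge lengths, each in $[t_0,t_1]$. Let $J_{n,k}(\bt)$ be the Fisher information matrix of the $m$ count vectors, and $J(\bt)$ that of a single site pattern. The true alignment carries information $nJ(\bt)$. Write $H(\pi)=-\sum_a\pi^a\ln\pi^a$.

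\begin{thm}\label{thm:threshold}
Fix $\epsilon\in(0,1)$, and let $n\to\infty$ with $2\le k=k(n)\le n$.
\begin{enumerate}
\item[(a)] If $k\le(1-\epsilon)\ln n/H(\pi)$, then every entry of $J_{n,k}(\bt)$ is $O(n^{1-c})$.
\item[(b)] Suppose that $k\ge(1+\epsilon)\ln n/H(\pi)$, or that $\pi$ is uniform and $L^k\ge n(\ln n)^6$. Then $J_{n,k}(\bt)/n\to J(\bt)$. Moreover, there is an estimator $\hat\bt$ based on the count vectors such that, whenever all edge lengths lie in $(t_0,t_1)$,
\[
\sqrt n\,(\hat\bt-\bt)\longrightarrow\mathcal N\big(0,J(\bt)^{-1}\big)\quad\text{in distribution.}
\]
\end{enumerate}
\end{thm}

The limit in (b) is the same as for maximum likelihood applied to the true alignment. The estimator differs from \eqref{eq:that}. It assembles pieces of each sequence from the counts, matches the pieces between taxa, and corrects for the sites that were missed. The proof is in Appendix C.

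\section{The Jukes-Cantor model}\label{sec:JC}

When $\pi$ is uniform, Theorems \ref{thm:fisher} and \ref{thm:threshold}(b) together cover all but $O(\ln\ln n)$ word lengths. We state the outcome for the Jukes-Cantor model, with $t$ measured in expected substitutions per site.

\begin{cor}\label{cor:JC}
Consider two sequences at a fixed distance $t>0$ under the Jukes-Cantor model, and let $\beta(t)=\log_4(1+3e^{-8t/3})\in(0,1)$. If $k/\log_4n\to\alpha$, then
\[
\frac{\ln J_{n,k}(t)}{\ln n}\longrightarrow
\begin{cases}\alpha\,\beta(t)&\text{if }\alpha<1,\\ 1&\text{if }\alpha>1.\end{cases}
\]
Furthermore, $J_{n,k}(t)=n^{\beta(t)+o(1)}$ for $k=\lfloor\log_4n-6\log_4\ln n\rfloor$, while $J_{n,k}(t)\sim nJ(t)$ for $k=\lceil\log_4n+6\log_4\ln n\rceil$.
\end{cor}

\begin{proof}
Here $\tau(2t)=1+3e^{-8t/3}$, $\pmin=1/4$ and $H(\pi)=\ln4$. Condition \eqref{eq:short} reads $k\le\log_4n-6\log_4\ln n$, and in that range Theorem \ref{thm:fisher} gives $J_{n,k}(t)=4^{k\beta(t)}n^{o(1)}$. The other cases follow from Theorem \ref{thm:threshold}(b) for the tree with one edge.
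\end{proof}

For example, $\beta(0.5)\approx0.42$. As $k$ increases towards $\log_4n$, the best attainable error at $t=0.5$ falls steadily to about $n^{-0.21}$, and it then drops to order $n^{-1/2}$.

The comparison \eqref{eq:snr} is also explicit here. For $D_0$ the base of the exponential is $(1+3e^{-4t/3})^2/4$, which is less than $1$ once $t>\frac34\ln3\approx0.82$. At such distances the sensitivity of $D_0$ decays as $k$ grows within the range \eqref{eq:short}. For $D_t$ the base is $1+3e^{-8t/3}$, which exceeds $1$ at every distance.

\section{Conclusions}

For indel-free sequences under a known reversible model, the value of $k$-mer counts depends on whether a typical word is repeated. When all words are frequent, a single weighted quadratic statistic extracts the available information on a pairwise distance, up to a factor $O(\ln\ln n)$. When typical words are unique, the counts are asymptotically as good as the alignment for estimating edge lengths.

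Some gaps remain. We do not know whether the factor $\ln\ln n$ can be removed, or how the information behaves inside the window of Corollary \ref{cor:JC}. For non-uniform $\pi$ there is a range of $k$ between \eqref{eq:short} and $\ln n/H(\pi)$ in which we show that the efficiency vanishes but do not find the exponent. Our results are asymptotic, and we have not tried to optimize the power $6$ of the logarithm. Finally, it would be valuable to have comparable bounds for models with indels.

\section*{Appendix A: Proofs for Section \ref{sec:formulas}}

Let $W_i$ and $U_i$ be the $k$-mers of $S_1$ and $S_2$ that start at site $i$.

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Put $K(W,U)=\prod_lK_l(w_l,u_l)$. The left side of the formula equals
\[
\sum_{i,j=1}^{n_k}\Big(\EE[K(W_i,U_j)]-\prod_lc_l\Big).
\]
If $i=j$, the expectation is $\prod_l\langle P,K_l\rangle$, by independence of sites. If $i\ne j$ we remove one letter at a time, as in the proof of \eqref{eq:ARS} by \citet{ARS}. The site $\max(i,j)+k-1$ enters $K(W_i,U_j)$ only through one argument of $K_k$, so averaging over it replaces that factor by $c_k$. Repeating this gives $\EE[K(W_i,U_j)]=\prod_lc_l$.
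\end{proof}

By reversibility, $-Q$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{L-1}$, with eigenfunctions $\phi_0=1,\phi_1,\dots,\phi_{L-1}$ orthonormal with respect to $\pi$, and
\[
\kappa_s(a,b)=\sum_je^{-\lambda_js}\phi_j(a)\phi_j(b).
\]
Let $\nu$ range over the elements of $\{0,\dots,L-1\}^k$ with $\nu_1\ne0$. Put $\lambda_\nu=\sum_l\lambda_{\nu_l}$ and $\phi_\nu(W)=\prod_l\phi_{\nu_l}(w_l)$. Let $\mathcal H$ be the space of functions
\[
g(W,U)=\sum_\nu g_\nu\,\phi_\nu(W)\phi_\nu(U),\qquad \|g\|^2=\sum_\nu g_\nu^2=\sum_{W,U}\pi^W\pi^Ug(W,U)^2 .
\]
Each $g\in\mathcal H$ averages to zero over the first letter of either argument. The function $h_s$ lies in $\mathcal H$, with coefficients $e^{-\lambda_\nu s}$, and $\mu(u)=\sum_\nu e^{-\lambda_\nu u}$. Define $D(g)=n_k^{-1}\sum_{i,j}g(W_i,U_j)$, so that $D_s=D(h_s)$.

\begin{proof}[Proof of Proposition \ref{prop:var}]
We show more generally that for $g\in\mathcal H$,
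\begin{equation}\label{eq:varg}
\Var[D(g)]=\sum_\nu g_\nu^2\big(1+e^{-2\lambda_\nu t}\big)+O\bigg(\frac{k^3}{n\pmin^k}\|g\|^2\bigg).
\end{equation}
Expand $n_k^2\Var[D(g)]$ as the sum of $\Cov[g(W_i,U_j),g(W_{i'},U_{j'})]$ over all $i,j,i',j'$. Join two of these four indices if their windows of $k$ sites overlap, and consider the components of the resulting graph.

If an index is isolated, averaging over its first site shows that the covariance is zero. If the components are $\{i,j\}$ and $\{i',j'\}$, it is zero by independence.

Suppose the components are $\{i,i'\},\{j,j'\}$ or $\{i,j'\},\{j,i'\}$. Both factors then have mean zero. If the two indices in a component differ, the smaller is a site lying in only one of the four windows, and averaging over it gives zero. Otherwise the covariance is $\|g\|^2$ in the first case. In the second case it is $\sum_\nu g_\nu^2e^{-2\lambda_\nu t}$, since $\EE[\phi_\nu(W_i)\phi_{\nu'}(U_i)]$ equals $e^{-\lambda_\nu t}$ if $\nu=\nu'$ and $0$ if not. Each of these two values occurs $n_k^2-O(kn_k)$ times.

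Finally, at most $n_k(6k)^3$ quadruples are connected. For all $i,j$ we have
\[
\Prob(W_i=W,\,U_j=U)\le\pi^W\le\pmin^{-k}\pi^W\pi^U,
\]
so $\EE[g(W_i,U_j)^2]\le\pmin^{-k}\|g\|^2$. By Cauchy--Schwarz, the same bound holds for the absolute value of each remaining covariance. Dividing by $n_k^2$ gives \eqref{eq:varg}.
\end{proof}

\section*{Appendix B: Proofs for Section \ref{sec:short}}

All observations here take finitely many values, and their probabilities are smooth in the parameter. We use two standard facts. First, the score of a statistic is the conditional expectation of the score of the full data, so processing data cannot increase Fisher information. Second, the information is at least $(\partial_t\EE[f])^2/\Var[f]$ for any statistic $f$. The standard inequalities of Chernoff, Hoeffding, Pinsker, and Efron--Stein can be found in \citet{BLM}.

\subsection*{The lower bound and the estimator}
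We have $-\mu'/\mu\ge-k\tau'/\tau$ and $\lambda_\nu\le k\lambda_{L-1}$. Hence for $0\le u\le2t_1$,
\begin{equation}\label{eq:mu}
\mu(u)\ge c\,\tau(u)^k,\qquad -\mu'(u)\ge ck\,\mu(u),\qquad \mu''(u)\le Ck^2\mu(u).
\end{equation}
Under \eqref{eq:short}, equation \eqref{eq:varg} gives
\begin{equation}\label{eq:varC}
\Var[D(g)]\le C\|g\|^2\quad\text{for all }g\in\mathcal H.
\end{equation}
Use the statistic $D_s$, with $s$ held fixed at the true value of $t$. This yields
\[
J_{n,k}(t)\ge\frac{\mu'(2t)^2}{C\mu(2t)}\ge ck^2\tau(2t)^k,
\]
which is the lower bound of Theorem \ref{thm:fisher}.

\begin{proof}[Proof of Theorem \ref{thm:est}(a)]
Let $v_s=\|h_s\|=\mu(2s)^{1/2}$, and let a dot denote $d/ds$. Since $\|\dot h_s\|^2=\mu''(2s)$, the bounds \eqref{eq:mu} give
\begin{equation}\label{eq:v}
-\dot v_s\ge ck\,v_s,\qquad\|\dot h_s\|\le C|\dot v_s| .
\end{equation}
Put $\xi(g)=D(g)-\EE[D(g)]$. The inner product of $h_s$ and $h_t$ in $\mathcal H$ is $\mu(s+t)$, so
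\[
D_s-\tfrac12\mu(2s)=\xi(h_s)+\tfrac12v_t^2-\tfrac12\|h_s-h_t\|^2 .
\]
Comparing $s=\hat t$ with $s=t$ gives
\[
\tfrac12(v_{\hat t}-v_t)^2\le\tfrac12\|h_{\hat t}-h_t\|^2\le\int_t^{\hat t}\xi(\dot h_s)\,ds .
\]
For $y>0$ let $Z_y$ be the integral of $|\xi(\dot h_s)|$ over the interval $\{s\in[t_0,t_1]:|v_s-v_t|\le2y\}$. Minkowski's inequality, \eqref{eq:varC} and \eqref{eq:v} give $\EE[Z_y^2]\le Cy^2$. The event $y<|v_{\hat t}-v_t|\le2y$ forces $Z_y\ge y^2/2$, so it has probability at most $C/y^2$. Summing over $y,2y,4y,\dots$ shows that
\[
\Prob(|v_{\hat t}-v_t|>y)\le C/y^2 .
\]
If $|\hat t-t|>x\sigma_k(t)$, then $|\ln v_{\hat t}-\ln v_t|\ge cx\,\tau(2t)^{-k/2}$ by \eqref{eq:v}. Since $x\,\tau(2t)^{-k/2}\le1$ and $v_t\ge c\,\tau(2t)^{k/2}$, this implies $|v_{\hat t}-v_t|>cx$. The claim follows.
\end{proof}

\subsection*{The upper bound}
Write $I(\cdot\,;\cdot)$ for mutual information. Lemma \ref{lem:FI} reduces the problem to bounding the mutual information between $X_1$ and a mutated copy of $S_1$. Lemmas \ref{lem:step} and \ref{lem:hole} bound this quantity when a long interval of the copy is hidden. We then show that a small amount of further mutation is enough to hide such an interval.

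The first lemma is an infinitesimal form of the correlation shift of \citet{HLPS}.

\begin{lemB}\label{lem:FI}
Let $(Y_i,Y_i')$, $1\le i\le n$, be i.i.d.\ on a finite set, with a distribution $p_\theta$ that is smooth in $\theta$ and whose marginals $q,q'$ are positive and do not depend on $\theta$. Let $Z$ be a finite-valued function of $Y$ and of independent randomness, by a rule not depending on $\theta$. Suppose that at $\theta=0$, for some $0<\gamma<1$ and $\Gamma$,
\[
p_0(a,b)\ge\gamma\,q(a)q'(b),\qquad|\partial_\theta p_\theta(a,b)|\le\Gamma\,q(a)q'(b)\qquad\text{for all }a,b.
\]
Then the Fisher information of $(Z,Y')$ at $\theta=0$ is at most $2\Gamma^2\gamma^{-2}I(Z;Y)$.
\end{lemB}

\begin{proof}
Work at $\theta=0$, and let $\psi(a,b)=\partial_\theta p_\theta(a,b)/(q(a)q'(b))$. As the marginals are fixed, $\psi$ averages to zero in each argument separately. Write $p_0=(1-\gamma)r+\gamma\,q\otimes q'$, where the distribution $r$ also has marginals $q,q'$. Generate each site from this mixture, and let $A$ be the set of sites drawn from $r$. Then $A$ is independent of $(Y,Z)$. Put
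\[
\Psi=\gamma^{-1}\sum_{i\notin A}\psi(Y_i,Y'_i).
\]
Given $(Y,Y',Z)$, site $i$ lies outside $A$ with probability $\gamma q(Y_i)q'(Y_i')/p_0(Y_i,Y_i')$. Hence $\EE[\Psi\mid Y,Y',Z]$ is the score of $(Y,Y',Z)$, and the score of $(Z,Y')$ is $\EE[\Psi\mid Z,Y']$. By Jensen's inequality, its second moment is at most that of $\EE[\Psi\mid Z,Y',A,Y_A]$.

Given $A$, the letters $Y_i'$ with $i\notin A$ are i.i.d.\ and independent of $(Y,Z,Y'_A)$, while $Y'_A$ is independent of $(Y,Z)$ given $Y_A$. So if $q_i$ is the distribution of $Y_i$ given $(Z,A,Y_A)$, then
\[
\EE[\Psi\mid Z,Y',A,Y_A]=\gamma^{-1}\sum_{i\notin A}\sum_a\big(q_i(a)-q(a)\big)\psi(a,Y'_i).
\]
Given $(Z,A,Y_A)$, the terms indexed by $i$ are independent with mean zero. The second moment is therefore at most $\Gamma^2\gamma^{-2}\,\EE\sum_{i\notin A}\|q_i-q\|_1^2$. For each fixed $A$, Pinsker's inequality and the independence of the $Y_i$ give
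\[
\EE\sum_{i\notin A}\|q_i-q\|_1^2\le2\sum_{i\notin A}I(Z;Y_i\mid Y_A)\le2I(Z;Y).\qedhere
\]
\end{proof}

In the next two lemmas $n$ is large and $0<u\le t_1$. Since $\tau(2u)\ge\tau(2t_1)>1$, we have $k\le C\tau(2u)^k$.

\begin{lemB}\label{lem:step}
Suppose $n'\le n$ and $n'\pmin^k\ge(\ln n)^{7/2}$. Fix letters $s_{2-k},\dots,s_0$, and let $s_1,\dots,s_{n'}$ be i.i.d.\ with distribution $\pi$. Let $X$ be the $k$-mer count vector of $s_{2-k}\dots s_{n'}$, and obtain $y_1,\dots,y_k$ by applying $M_u$ independently to $s_1,\dots,s_k$. Then
\[
I(X,y_1,\dots,y_{k-1};\,y_k)\le C\,\tau(2u)^k/n' .
\]
\end{lemB}

\begin{proof}
The words $V_j=s_{j-k+2}\dots s_j$, $0\le j\le n'$, form a walk on $[L]^{k-1}$, and $X$ counts the edges it traverses. Generate the walk by placing at each vertex an infinite stack of i.i.d.\ letters with distribution $\pi$. On its $j$th departure from $V$, the walk appends the $j$th letter of the stack at $V$.

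Let $r_V=\lfloor n'\pi^V/2\rfloor$. Let $G$ record, for every $V$, the multiset of the first $r_V$ letters in its stack, and let $G'$ consist of the remaining parts of the stacks. The hypothesis gives
\begin{equation}\label{eq:r}
L^k\le n,\qquad k\le\log_2n,\qquad r_V\pmin\ge c\,k^2(\ln n)^{3/2}.
\end{equation}

\smallskip\noindent\emph{Step 1: replacing $X$ by $G$.}
Let $d_V$ be the number of departures from $V$ in the $n'$ steps, and let $\mathcal E$ be the event that $d_V>r_V$ for all $V$. The vertices $V_j$ with $k-1\le j<n'$ and $j$ in a given residue class modulo $k$ are independent, and there are at least $n'/k-2$ of them. By Chernoff's bound, more than $n'\pi^V/(2k)$ of them equal $V$, except with probability $\exp(-cn'\pi^V/k)$. A union bound and \eqref{eq:r} give $\Prob(\mathcal E^c)\le1/n$.

We claim that on $\mathcal E$, permuting the first $r_V$ letters of each stack does not change $X$. This is the last-exit argument of \citet{BEST}. Regard the first $d_V$ letters of each stack as the edges of a directed multigraph. The permutations change neither this multigraph nor the last edge out of each vertex. Run the new walk from $V_0$ until it is at a vertex with no unused outgoing edge. Counting degrees shows that this vertex is the endpoint $V_{n'}$ of the original walk. The unused edges therefore have equal indegree and outdegree at every vertex. If $V$ has an unused outgoing edge, then its last edge is unused, so the head of that edge also has an unused outgoing edge. But following last edges from any vertex leads to $V_{n'}$, which has none. Thus the new walk uses every edge, proving the claim.

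It follows that $\mathcal E$ is determined by $(G,G')$, and that on $\mathcal E$ so is $X$. Since $r_V\ge k$, the variable $G'$ is independent of $(G,y_1,\dots,y_k)$. Writing $y_{<k}=y_1\dots y_{k-1}$, we obtain
\begin{equation}\label{eq:step1}
I(X,y_{<k};y_k)\le I(G,y_{<k};y_k)+(\ln L)/n .
\end{equation}

\smallskip\noindent\emph{Step 2: a second moment bound.}
Given $G$, the first $k$ steps draw letters without replacement from the multisets at the vertices visited. Let $\mathcal F$ be the event that for all $V$ and $a$, the multiset at $V$ has at least $(1-\frac1{2k})r_V\pi^a$ copies of $a$. Chernoff's bound and \eqref{eq:r} give $\Prob(\mathcal F^c)\le1/n$.

On $\mathcal F$, each of the first $k$ draws equals $a$ with conditional probability at least $(1-\frac1{2k})\pi^a-k/r_V\ge(1-\frac1k)\pi^a$. Let $q_G$ denote the distribution of $y=y_1\dots y_k$ given $G$. As $M_u$ preserves $\pi$, we have $q_G(y_{<k})\ge e^{-1}\pi^{y_{<k}}$ on $\mathcal F$.

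Now $I(G,y_{<k};y_k)$ is the expected Kullback--Leibler divergence of $q_G(\cdot\mid y_{<k})$ from $\pi$. Bound this divergence by the $\chi^2$ divergence on $\mathcal F$, and by $\ln(1/\pmin)$ on $\mathcal F^c$. This gives
\begin{equation}\label{eq:step2}
I(G,y_{<k};y_k)\le e\,\Phi+\frac Cn,\qquad
\Phi=\EE\sum_{y\in[L]^k}\frac{\big(q_G(y)-q_G(y_{<k})\pi^{y_k}\big)^2}{\pi^y}.
\end{equation}
The difference in the numerator equals
\[
\EE\Big[\big(M_u(s_k,y_k)-\pi^{y_k}\big)\prod_{l<k}M_u(s_l,y_l)\ \Big|\ G\Big].
\]
Write $\kappa=\kappa_{2u}$, and note that $\sum_zM_u(a,z)M_u(b,z)/\pi^z=\kappa(a,b)$. If $s'=s_1'\dots s_k'$ is a conditionally independent copy of $s=s_1\dots s_k$ given $G$, then expanding the square gives
\begin{equation}\label{eq:Phi}
\Phi=\EE\Big[\big(\kappa(s_k,s_k')-1\big)\prod_{l<k}\kappa(s_l,s_l')\Big].
\end{equation}

\smallskip\noindent\emph{Step 3: estimating $\Phi$.}
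Realize $s'$ by a second walk from $V_0$ on the same stacks. On each departure from $V$, it reads a position chosen uniformly from those among the first $r_V$ that it has not yet read. From now on we do not condition on $G$.

Given $s$ and the earlier steps of the second walk, the letters in positions read by neither walk are i.i.d.\ with distribution $\pi$. A specified position at $V$ that was read by the first walk is chosen with probability at most $1/(r_V-k)$, and there are at most $k$ such positions. So the next letter of $s'$ equals $a$ with conditional probability at most $\pi^a+k/(r_V-k)\le(1+\frac1k)\pi^a$. Hence
\begin{equation}\label{eq:dens}
\Prob(s'_{<k}=V\mid s)\le e\,\pi^V\qquad\text{for all }V\in[L]^{k-1}.
\end{equation}

After $k-1$ steps the second walk is at the vertex $V=s'_{<k}$. If it next reads a position that the first walk did not read, then $\kappa(s_k,s_k')-1$ has conditional mean zero. In any case $0\le\kappa\le1/\pmin$. The conditional mean of $\kappa(s_k,s'_k)-1$ is therefore at most
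\[
\frac{\#\{0\le j<k:V_j=V\}}{\pmin(r_V-k)}\le\frac{C}{n'\pi^V}\,\#\{0\le j<k:V_j=V\}.
\]
The product in \eqref{eq:Phi} is nonnegative, so we may combine this with \eqref{eq:dens} and sum over $V$:
\[
\Phi\le\frac C{n'}\sum_{j=0}^{k-1}\EE\prod_{l=1}^{k-1}\kappa(s_l,s_{l+j-k+1}).
\]
The term $j=k-1$ equals $\tau(2u)^{k-1}$. Every other term equals $1$, as one sees by averaging over $s_{k-1},s_{k-2},\dots,s_1$ in turn. Thus $\Phi\le C\tau(2u)^k/n'$, and the lemma follows from \eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

\begin{lemB}\label{lem:hole}
Let $S$ be a sequence of $n$ i.i.d.\ letters with distribution $\pi$, let $X$ be its $k$-mer count vector, and obtain $Y$ by applying $M_u$ independently at each site. If $\Lambda\subseteq[n]$ is an interval whose length $h$ satisfies $h\pmin^k\ge(\ln n)^{7/2}$, then
\[
I(X;Y_{[n]\setminus\Lambda})\le C\,\tau(2u)^k\ln(en/h).
\]
\end{lemB}

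\begin{proof}
Let $\Lambda=\{a+1,\dots,a+h\}$. Let $\bar X(S)$ consist of $X$ together with the first and last $k-1$ letters of $S$. The letters of $Y$ are independent, so
\[
I(\bar X(S);Y_{\le a})=\sum_{i\le a}I(\bar X(S),Y_{<i};Y_i).
\]
The terms with $i<2k$ total at most $2k\ln L$. For $i\ge2k$, reveal also $S_{\le i-k}$. This can only increase the term, and $S_{\le i-k}$ is independent of $Y_i$. Given $S_{\le i-k}$, the letters $Y_{\le i-k}$ are independent of everything else. Moreover, $\bar X(S)$ is then determined by the $k$-mer counts of the part of $S$ from site $i-2k+2$ onwards, because the start and the edge counts of a walk determine its end. Lemma \ref{lem:step} thus applies, with $n'=n-i+k>h$. Summing over $i$ gives
\begin{equation}\label{eq:oneside}
I(\bar X(S);Y_{\le a})\le C\,\tau(2u)^k\ln(en/h).
\end{equation}
The same argument and bound hold for any sequence of length at most $n$, and any initial segment that omits at least $h$ sites.

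Next, $\bar X(S)$ is a function of $S_{\le a}$ and $\bar X(S_{>a})$, and the first $a$ sites are independent of the rest. Therefore
\[
I(\bar X(S);Y_{>a+h}\mid Y_{\le a})\le I(\bar X(S_{>a});Y_{>a+h}).
\]
The right side is bounded by \eqref{eq:oneside}, applied to $S_{>a}$ read backwards. The chain rule completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:fisher}]
Let $S^{(u)}$ be the sequence at time $u$ of the substitution process started from $S^{(0)}=S_1$, and put $\eta=t_0/(4k)$. With $\rho=\max_a|Q(a,a)|$, the matrix $Q+\rho\,\mathrm{Id}$ is nonnegative, so entrywise
\[
M_\eta\ge e^{-\rho\eta}\big(\mathrm{Id}+\eta(Q+\rho\,\mathrm{Id})\big).
\]
The off-diagonal entries of $Q$ are positive, and hence
\begin{equation}\label{eq:doeblin}
M_\eta(a,b)\ge\gamma\,\pi^b\quad\text{for all }a,b,\qquad\text{where }\gamma=c/k<1.
\end{equation}
Apply Lemma \ref{lem:FI} with $Y=S^{(t-\eta)}$, $Y'=S^{(t+\theta)}$ and $Z=X_1$. Here $p_\theta=\diag(\pi)M_{\eta+\theta}$, and $\Gamma\le C$. We find that the Fisher information of $(X_1,S_2)$, and so also $J_{n,k}(t)$, is at most
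\begin{equation}\label{eq:reduce}
Ck^2\,I(X_1;S^{(t-\eta)}).
\end{equation}

Now let $Y=S^{(t-2\eta)}$ instead, and put $f(A)=I(X_1;Y_A)$ for each fixed $A\subseteq[n]$. Let $A_0$ be an independent random set containing each site independently with probability $1-\gamma$. By \eqref{eq:doeblin}, $S^{(t-\eta)}$ can be generated from $(A_0,Y_{A_0})$ alone, the other sites being drawn afresh from $\pi$. Hence
\[
I(X_1;S^{(t-\eta)})\le\EE f(A_0).
\]

We next gather these scattered erasures into intervals. For $i\notin A$, the increment $f(A\cup\{i\})-f(A)=I(X_1,Y_A;Y_i)$ increases with $A$. Let $\Lambda$ be an interval and $A$ a fixed set disjoint from it. Add the sites of $A_0\cap\Lambda$ to $A$ from left to right. Site $i$ is added with probability $1-\gamma$, and its increment is at most what it would be if all earlier sites of $\Lambda$ were present. Summing,
\begin{equation}\label{eq:super}
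\EE f\big(A\cup(A_0\cap\Lambda)\big)\le\gamma f(A)+(1-\gamma)f(A\cup\Lambda).
\end{equation}

Partition $[n]$ into $b=\lceil2\gamma^{-1}\ln n\rceil\le C(\ln n)^2$ intervals, each of length at least $n/(2b)$. Applying \eqref{eq:super} to one interval after another gives $\EE f(A_0)\le\EE f(A_1)$, where $A_1$ includes each whole interval independently with probability $1-\gamma$.

The event $A_1=[n]$ has probability at most $n^{-2}$, and $f\le n\ln L$ always. Otherwise $A_1$ misses an interval of length $h\ge n/(2b)$, and \eqref{eq:short} gives $h\pmin^k\ge c(\ln n)^4\ge(\ln n)^{7/2}$. By Lemma \ref{lem:hole},
\[
\EE f(A_1)\le C\,\tau(2t-4\eta)^k\ln(2eb)+(\ln L)/n\le C\,\tau(2t)^k\ln\ln n .
\]
The last step uses $|\tau'/\tau|\le\lambda_{L-1}$ and $k\eta\le C$. Substituting in \eqref{eq:reduce} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}(b)]
Let $P_u$ be the distribution of $(X_1,X_2)$ at distance $u$. The total variation distance between $P_t$ and $P_{t'}$ is at most
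\[
\big\|\sqrt{P_t}-\sqrt{P_{t'}}\big\|_2\le\frac12\bigg|\int_t^{t'}\sqrt{J_{n,k}(u)}\,du\bigg| .
\]
Since $|t'-t|\le1/k$, we have $\tau(2u)^k\le C\tau(2t)^k$ throughout the integral. By Theorem \ref{thm:fisher}, the bound is at most $1/2$ when $c$ is small. The events that an estimator lies at distance less than $|t'-t|/2$ from $t$, and from $t'$, are disjoint. The two error probabilities therefore sum to at least $1/2$.
\end{proof}

\section*{Appendix C: Proofs for Section \ref{sec:threshold}}

Let $p(\bt)=(p_\omega(\bt))_{\omega\in[L]^m}$ be the distribution of a site pattern. On the parameter set, its entries are at least $c$ and their derivatives are bounded.

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
An edge $e$ splits the leaves into two sets, and the distribution of the pattern on either set does not depend on the length of $e$. Apply Lemma \ref{lem:FI}, taking $Y$ and $Y'$ to be the patterns on the two sides and $Z$ to be the count vectors on the first side. We may take $\gamma\ge c$ and $\Gamma\le C$. The diagonal entry of $J_{n,k}(\bt)$ for $e$ is then at most $C\,H(Z)\le Cm\,H(X_1)$, where $H$ denotes entropy. As the matrix is positive semidefinite, it suffices to show that $H(X_1)=O(n^{1-c})$.

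Call a word $W$ rare if $\pi^W<n^{-1+\epsilon/2}$. At most $n^{1-\epsilon/2}$ words are not rare. For a random word, $-\ln\pi^W$ is a sum of $k\le C\ln n$ bounded independent terms, with total mean at most $(1-\epsilon)\ln n$. By Hoeffding's inequality, it is rare with probability at most $q=n^{-c}$. The vector $X_1$ is determined by the counts of the words that are not rare, together with a record, for each site, of the rare word starting there, if any. Thus
\[
H(X_1)\le n^{1-\epsilon/2}\ln(n+1)+n\big(q\ln(e/q)+qk\ln L\big)=O(n^{1-c}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
Let $N=(N_\omega)$ count the site patterns in the true alignment. We construct a function $\tilde N$ of the sequences and a function $\hat N$ of the count vectors, neither depending on $\bt$, such that for every $\omega$, uniformly in $\bt$,
\begin{equation}\label{eq:goal}
\Prob(\hat N=\tilde N)\to1,\qquad\EE[N_\omega-\tilde N_\omega]=o(n),\qquad\Var[N_\omega-\tilde N_\omega]=o(n).
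\end{equation}

\smallskip\noindent\emph{Step 1: assembly.}
Call a position in a sequence \emph{repeated} if the $(k-1)$-mer starting there also occurs elsewhere in that sequence. Revealing letters from left to right shows that the $(k-1)$-mers at two distinct positions agree with probability at most $\pmax^{k-1}$.

In particular, with probability tending to one, the first and last $(k-1)$-mers differ in each sequence. The number of occurrences of any $(k-1)$-mer $V$ is then $\max(\sum_aX^{Va},\sum_aX^{aV})$. For $\ell\ge k$, call a window of $\ell$ consecutive sites \emph{clean} if none of the $(k-1)$-mers within it is repeated. A word of length $\ell$ is the content of a clean window exactly when all its $k$-mers occur and all its $(k-1)$-mers occur once, since uniqueness forces consecutive $k$-mers of the word to occur at consecutive positions. The counts therefore determine the contents of the clean windows, and these words are distinct.

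If $k-1\ge3\ln n/\ln(1/\pmax)$, then with probability tending to one no position is repeated. Taking $\ell=n$ recovers the sequences, and \eqref{eq:goal} holds with $\tilde N=N$. So assume from now on that $k\le C\ln n$.

Separating overlapping from disjoint occurrences, the probability that a given position is repeated is at most
\[
\delta=2k\,\pmax^{k-1}+\EE\min(1,n\pi^V),
\]
where $V$ is a random $(k-1)$-mer. If $\pi$ is uniform and $L^k\ge n(\ln n)^6$, then $\delta=O((\ln n)^{-6})$. If $k\ge(1+\epsilon)\ln n/H(\pi)$, Hoeffding's inequality gives $\Prob(\pi^V>n^{-1-\epsilon/2})\le n^{-c}$, and again $\delta=O((\ln n)^{-6})$.

\smallskip\noindent\emph{Step 2: matching.}
Choose a constant $\zeta>0$ such that $\tau(u)\ge1+2\zeta$ for every possible distance $u$ between two leaves. Say that two words $w,w'$ of length $\ell$ \emph{match} if
\[
\frac1\ell\sum_{l=1}^\ell\kappa_0(w_l,w_l')\ge1+\zeta .
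\]
Consider windows in two different sequences. If they start at the same site, the summands are independent and bounded, with mean at least $1+2\zeta$. If they start at different sites, each summand has mean $1$ and depends on two sites. These pairs of sites are the edges of disjoint paths, so the summands split into two families, each consisting of independent variables.

Take $\ell=\lceil C\ln n\rceil\ge k$ with $C$ large. By Hoeffding's inequality and a union bound, with probability tending to one, two windows in different sequences match exactly when they start at the same site.

Let $\tilde N_\omega$ count the sites $i\le n-\ell+1$ with pattern $\omega$ at which the window starting at $i$ is clean in all $m$ sequences. Let $\hat N_\omega$ count the $m$-tuples of pairwise matching words from Step 1, one from each sequence, whose first letters form $\omega$. Then $\Prob(\hat N=\tilde N)\to1$.

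\smallskip\noindent\emph{Step 3: the missed sites.}
Put $R=N_\omega-\tilde N_\omega\ge0$. A union bound gives $\EE[R]\le\ell+nm\ell\delta=o(n)$.

For the variance, resample the pattern at one site $i$. In each sequence, fewer than $k$ of the $(k-1)$-mers cover $i$. A position whose word does not cover $i$ can change between repeated and unrepeated only if its word equals an old or new covering word, and it is the only non-covering occurrence of that word. So at most $3k$ positions per sequence change status, and $R$ changes by at most $3mk\ell+1$.

Moreover, $R$ does not change at all if $i\le n-\ell+1$ and no position within distance $\ell$ of $i$ is repeated in any sequence, before or after the resampling. For such $i$, the probability of a change is thus at most $C\ell\delta$. The Efron--Stein inequality gives
\[
\Var[R]\le C(k\ell)^2(\ell+n\ell\delta)=O(n/\ln n).
\]
This proves \eqref{eq:goal}. With $\tilde p(\bt)=\EE_\bt[\tilde N]/n$, we conclude that
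\begin{equation}\label{eq:close}
\hat N-n\tilde p(\bt)=N-np(\bt)+o_P(\sqrt n).
\end{equation}

\smallskip\noindent\emph{Step 4: Fisher information.}
The score of the alignment has coordinates $\Sigma_e=\sum_\omega(N_\omega-np_\omega)\,\partial_e\ln p_\omega$. By \eqref{eq:close}, there is a function $F$ of the counts such that $\Sigma_e/\sqrt n-F\to0$ in probability. Let $F_r$ be $F$ truncated to $[-r,r]$. Since $\Sigma_e/\sqrt n$ has bounded fourth moment,
\[
\frac1n\,\EE\Var[\Sigma_e\mid X_1,\dots,X_m]\le\EE\big[(\Sigma_e/\sqrt n-F_r)^2\big]\le C/r^2+o(1).
\]
As $r$ is arbitrary, the left side tends to zero. It is a diagonal entry of the positive semidefinite matrix $J(\bt)-J_{n,k}(\bt)/n$, so this matrix tends to zero.

\smallskip\noindent\emph{Step 5: the estimator.}
By \eqref{eq:goal} and Cauchy--Schwarz,
\[
\partial_e(p_\omega-\tilde p_\omega)=\tfrac1n\Cov[N_\omega-\tilde N_\omega,\Sigma_e]=o(1).
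\]
So $\tilde p\to p$ uniformly, together with first derivatives.

The map $p$ is injective, and its Jacobian $p'$ has full column rank. Indeed, for two leaves at distance $u$, the number $\tau(u)$ is a linear function of $p$, we have $\tau'<0$, and the edge lengths are linear functions of the leaf distances. In particular $J=p'^{\,\mathrm T}\diag(p)^{-1}p'$ is invertible.

Let $\hat\bt$ minimize
\[
\sum_\omega\frac{\big(\hat N_\omega/n-\tilde p_\omega(\mathbf s)\big)^2}{(\hat N_\omega+1)/n}
\]
over all edge length vectors $\mathbf s$ with entries in $[t_0,t_1]$. This criterion converges uniformly, in probability, to $\sum_\omega(p_\omega(\bt)-p_\omega(\mathbf s))^2/p_\omega(\bt)$, whose only zero is $\mathbf s=\bt$. Hence $\hat\bt\to\bt$ in probability. If $\bt$ is interior, the gradient of the criterion vanishes at $\hat\bt$ with probability tending to one. Substitute \eqref{eq:close} and
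\[
\tilde p(\hat\bt)-\tilde p(\bt)=\big(p'(\bt)+o_P(1)\big)(\hat\bt-\bt)
\]
into that equation. This yields $\sqrt n\,(\hat\bt-\bt)=J(\bt)^{-1}\Sigma/\sqrt n+o_P(1)$, and the central limit theorem for $\Sigma$ completes the proof.
\end{proof}

\end{document}
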